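\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\I}[1]{\mathit{#1}}
\newcommand{\Ag}{\I{Ag}}
\newcommand{\Ob}{\I{Ob}}
\newcommand{\In}{\I{In}}
\newcommand{\Adv}{\I{Adv}}
\newcommand{\Pre}{\I{Pre}}
\newcommand{\cp}{\I{cp}}
\newcommand{\ob}{\I{ob}}
\newcommand{\nxt}{\I{next}}
\newcommand{\pr}{\I{pr}}
\newcommand{\cpm}{\mathcal{P}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\sh}{\mathsf{show}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\tM}{\widetilde{M}}

\title{Communication Pattern Models with Observers:\\
Arbitrary Adversaries, and Constant Space for Regular Ones}
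\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vel\'azquez, Casta\~neda, and Rosenblueth introduced communication pattern models in 2021 to describe how knowledge evolves in dynamic networks under the full-information protocol.
Their main theorem asserts that every adversary is reflected by a sequence of such models, and they obtain constant space for oblivious adversaries.
We show that the general assertion is false.
We then repair and strengthen it by adding \emph{observers}, auxiliary agents that have no inputs and exchange no messages.
No worlds or propositions are added, and the product is unchanged.
For at least two agents and a finite input space with at least two values, two observers suffice for every adversary.
A \emph{single} model, with $O(s)$ observers and preconditions of modal depth two, suffices for every adversary whose prefixes are recognized by a deterministic automaton with $s$ states.
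A single model with observers also suffices when the prefixes are recognized in real time and allow a choice that can be repeated freely.
For representations that preserve histories, the two observers, the linear bound, and the depth two are optimal in the worst case.
\end{abstract}

\section{Introduction}

A logical description of a distributed system is most useful when it is much smaller than the set of executions it describes.
\emph{Communication pattern models}~\cite{vcr} achieve this for \emph{oblivious} adversaries, which offer the same communication graphs in every round.
Many adversaries, however, depend on the past: a crashed agent stays silent, a link cannot fail twice in a row, or losses are limited by a budget.
Our objective is to obtain correct and compact communication pattern models for adversaries of this kind.

\paragraph{Context.}
The epistemic analysis of distributed systems goes back to Halpern and Moses~\cite{hm}.
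Goubault, Ledent, and Rajsbaum~\cite{glr} described communication with the action models of Dynamic Epistemic Logic (DEL)~\cite{bms}.
Because these action models grow with the number of rounds, Vel\'azquez, Casta\~neda, and Rosenblueth~\cite{vcr} moved the exchange of information into the product operator.
Their Theorem~1 asserts that, for every adversary, a certain sequence of communication pattern models \emph{reflects} it, meaning that the sequence generates exactly the configurations of the full-information protocol and their indistinguishability relations.
In general, their preconditions have one disjunct per execution.
For oblivious adversaries the preconditions are trivial, and one model serves all rounds.
A later version~\cite{pattern} covers other protocols, and its constant-space result is again for oblivious adversaries.

\paragraph{Contributions.}
We first show that Theorem~1 of~\cite{vcr} does not hold as stated: there is a three-state adversary that no sequence of communication pattern models reflects.
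The oblivious case is unaffected.

Some addition to the setting is therefore necessary.
Ours consists of \emph{observers}, further agents of the logic that take no part in the computation.
For the full-information protocol, with $n\ge2$ agents and a finite input space with at least two values, we prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item With two observers, \emph{every} adversary is reflected by a sequence of models with a bounded number of patterns.
If the prefixes of the adversary are decidable in polynomial time, the preconditions for round $r$ have only polynomially many distinct subformulas in $r$.
\item Every \emph{regular} adversary with $s$ states is reflected by a single model, with $O(s)$ observers and preconditions of modal depth two.
With observers, constant space thus extends from oblivious adversaries to all $\omega$-regular ones.
\item A single model with observers, of modal depth three, exists whenever the prefixes are recognized by a deterministic real-time machine and contain a freely repeatable choice, which we call a \emph{fork}.
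This covers non-regular adversaries, such as those bounding the fraction of lossy rounds.
\end{itemize}
Our models are \emph{faithful}: the history of a world is the history of the execution it represents.
For faithful models we prove matching limitations.
One observer does not suffice, modal depth one does not suffice, a single model may need $\Omega(s)$ observers (for fixed agents and inputs), and the fork hypothesis cannot be dropped.

\paragraph{Structure of this paper.}
Section~\ref{sec:overview} explains the ideas informally, and Section~\ref{sec:defs} gives the definitions.
The limitations are proved in Section~\ref{sec:limits} and the main result in Section~\ref{sec:main}.
We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

\section{An Overview of Our Approach}\label{sec:overview}

\paragraph{The difficulty.}
Consider a network that delivers every message for at least one round, and that stays down forever once it fails.
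After the first round, the inputs are common knowledge.
The propositions speak only about inputs, so from then on all executions with the same inputs satisfy the same formulas.
The agents can tell whether the network has failed, but no formula can.
Hence, no precondition can allow deliveries in just those executions where the network still works.

\paragraph{A glimpse of the construction.}
Observers can keep some uncertainty alive, and formulas can inspect that uncertainty.
With two observers, we lay an edge-colored tree over the possible sequences of graphs.
A formula then identifies a sequence by its position in the tree.

A single model requires more, because it has only finitely many preconditions.
An observer that is told one input bit at a chosen moment knows it ever after, and so acts as a \emph{write-once} bit.
To follow an automaton forever, we need memory that can be \emph{rewritten}, and we are not allowed to create worlds to hold it.

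Our solution is to let an observer see the successive values of a variable.
Among the executions that this observer confuses with the actual one, we arrange for a witness that has just spent its write-once bits on displaying the latest value.
A formula of depth two reads the display.
At the next write, the old witness becomes distinguishable and a new one takes over.
Witnesses are executions too and need memory of their own, so we use two teams of witnesses that serve each other.

\section{Dynamic networks and their epistemic models}\label{sec:defs}

We follow~\cite{vcr}, adding observers and faithfulness.
Throughout, $\Ag=\{a_1,\dots,a_n\}$ with $n\ge2$, and the input space $\In$ is finite with $|\In|\ge2$.
Constants in upper bounds may depend on $n$.

\paragraph{Adversaries.}
A \emph{communication graph} $G$ is a loopless directed graph on $\Ag$, and $N^-_G(a)$ is the in-neighborhood of $a$.
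Let $\Gr$ be the set of these graphs, in a fixed order, and let $g=|\Gr|$.
We write $\C$ for the complete graph and $\E$ for the edgeless one.
An \emph{adversary} is a non-empty set $\Adv\subseteq\Gr^\omega$.
Let $T$ be its set of finite prefixes, including the empty word $\varepsilon$, and let $T_r$ contain those of length $r$.
For $u\in T$, the set $\nxt(u)=\{G\mid uG\in T\}$ is non-empty.
Thus, every word of $T$ has extensions in $T$ of every greater length.

\paragraph{Our adversaries of interest.}
An adversary is \emph{oblivious} if $T=X^*$ for some $X\subseteq\Gr$.
It is \emph{regular with $s$ states} if $T$ is the set of words that can be read by a deterministic automaton with $s$ states, all reachable, and a partial transition function.
It is \emph{real-time} if $T$ is the set of words that can be read by a deterministic machine with a finite control and finitely many initially empty stacks over finite alphabets.
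On each letter, this machine inspects the top of each stack, or sees that it is empty.
It then either blocks, or changes state and performs at most one push or pop per stack.

A \emph{fork} is a triple of words $(\gamma,\alpha,\beta)$ such that $\alpha$ and $\beta$ have the same positive length and different first letters, and $\gamma\{\alpha,\beta\}^*\subseteq T$.

For example, fix integers $0<a<b$, and require that at most $ar/b$ of the first $r$ graphs differ from $\C$, for every $r$.
This adversary is not regular, as the number of consecutive copies of $\E$ allowed after $\C^r$ is finite but unbounded.
It is real-time: after $r$ rounds, $l$ of them lossy, keep $ar-bl$ modulo $b$ in the control and the quotient on a stack.
It has the fork $(\C^b,\C\C^b,\E\C^b)$.

\paragraph{Executions and views.}
An \emph{$r$-execution} is a pair $(I,u)\in\In^n\times T_r$.
The \emph{view} of $a_i$ in $(I,\varepsilon)$ is $I(i)$.
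Its view in $(I,uG)$ is the $n$-tuple whose $j$-th entry is the view of $a_j$ in $(I,u)$ if $a_j\in N^-_G(a_i)\cup\{a_i\}$, and $\bot$ otherwise.
A view determines its owner's input and its owner's in-neighborhood in every round.
Hence, the \emph{configuration}, which is the tuple of all views, determines the execution, and we identify the two.

\paragraph{Models and observers.}
Let $\Ob$ be a finite set of \emph{observers}, disjoint from $\Ag$.
Formulas are built from the propositions $\I{in}_{a,v}$, with $a\in\Ag$ and $v\in\In$, by Boolean connectives and operators $K_b$, with $b\in\Ag\cup\Ob$.
We write $\hK_b$ for $\neg K_b\neg$.
The \emph{modal depth} of a formula is its nesting depth of operators $K_b$, and its \emph{size} is its number of distinct subformulas.
An epistemic model $M=(W,\sim,L)$ has a finite set of worlds, an equivalence relation $\sim_b$ for each $b\in\Ag\cup\Ob$, and a valuation $L$.
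The semantics is the usual one.

The initial model $M^0$ has worlds $I\in\In^n$, with $L(I)=\{\I{in}_{a_i,I(i)}\mid 1\le i\le n\}$, and $I\sim_{a_i}I'$ iff $I(i)=I'(i)$.
The relation of every observer in $M^0$ is universal.

\begin{definition}[Communication pattern model and product~\cite{vcr}]
A \emph{communication pattern model} $\cpm=(\I{CP},R,\Pre,\overline N)$ consists of a non-empty finite set $\I{CP}$ of patterns, an equivalence relation $R_b$ on $\I{CP}$ for each $b\in\Ag\cup\Ob$, a formula $\Pre(\cp)$ for each pattern, and sets $\overline N(\cp,b)\subseteq\Ag\cup\Ob$.
The worlds of $M\odot\cpm$ are the pairs $(w,\cp)$ with $M,w\models\Pre(\cp)$.
Such a pair is a \emph{child} of $w$ and has the valuation of $w$.
Moreover, $(w,\cp)\sim_b(w',\cp')$ iff
\[
\cp\,R_b\,\cp',\qquad \overline N(\cp,b)=\overline N(\cp',b),\qquad\text{and}\qquad
w\sim_{b'}w'\ \text{ for all } b'\in\overline N(\cp,b)\cup\{b\}.
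\]
\end{definition}

\begin{definition}[Reflection]
Let $M^r=M^0\odot\cpm^1\odot\dots\odot\cpm^r$.
The sequence $\cpm^1,\cpm^2,\dots$ \emph{reflects} $\Adv$ if, for each $r$, there is a bijection $f^r$ from the worlds of $M^r$ to the $r$-executions such that, for every $a\in\Ag$, $w\sim_aw'$ iff $a$ has the same view in $f^r(w)$ and $f^r(w')$.
It does so \emph{faithfully} if, in addition, $f^0(I)=(I,\varepsilon)$, and $f^{r+1}(w,\cp)$ always extends $f^r(w)$ by one round.
A \emph{single} model reflects $\Adv$ if the corresponding constant sequence does.
\end{definition}

For $\Ob=\emptyset$, reflection is exactly the notion of~\cite{vcr}.

\section{Limitations of communication pattern models}\label{sec:limits}

We begin with the counterexample, which does not assume faithfulness.

\begin{proposition}[No observers]\label{prop:zero}
Without observers, no sequence of communication pattern models reflects the three-state adversary $\{\C^j\E^\omega\mid j\ge1\}$.
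\end{proposition}

\begin{proof}
Suppose that some sequence does, and let $r\ge1$.
There are $r|\In|^n$ executions of length $r$, and the view of any one agent determines the execution.
So $M^r$ has $r|\In|^n$ worlds, and all its relations are the identity.
The truth of a formula at a world of $M^r$ therefore depends only on the valuation.

Let $\nu_I(r)$ be the number of worlds of $M^r$ with valuation $L(I)$.
These worlds all have equally many children, so $\nu_I(r+1)$ is an integer multiple of $\nu_I(r)$.
Whenever $\nu_I$ changes, it either at least doubles or becomes zero forever.
As $r$ runs from $1$ to $t$, each $\nu_I$ thus changes at most $1+\log_2(t|\In|^n)$ times.
But the sum of these $|\In|^n$ functions changes $t-1$ times, a contradiction for large $t$.
\end{proof}

The step of~\cite{vcr} that fails is its Lemma~2, stated there without proof, which says that the generated worlds correspond bijectively to the executions.

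\begin{proposition}[One observer, or depth one]\label{prop:one}
Let $\Adv$ be the regular adversary consisting of the sequences over $\{\C,\E\}$ that begin with $\C$ and do not contain $\E\E$.
Every sequence that faithfully reflects $\Adv$ has at least two observers and a precondition of modal depth at least two.
\end{proposition}

\begin{proof}
Let the \emph{type} of a world $w$ consist of $L(w)$ and the sets $\{L(w')\mid w'\sim_bw\}$, for $b\in\Ag\cup\Ob$.
The type determines the truth of all formulas of depth at most one.
For $r\ge1$, the relations of $\Ag$ in $M^r$ are the identity.
So if there is at most one observer, the type determines the truth of all formulas in $M^r$, by induction on the formula.
Thus, if either conclusion fails, worlds of $M^r$ with the same type have equally many children.

Related children have related parents, so each set in the type of a child is contained in the corresponding set of its parent.
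Among the worlds of all rounds $r\ge1$, choose one that minimizes the total size of these sets, and let $(I,u)$ be its execution.
All its descendants have the same type.
But the worlds representing $(I,u\C\C)$ and $(I,u\C\E)$ have two children and one child, respectively.
\end{proof}

\begin{proposition}[Single models]\label{prop:single}
\begin{enumerate}
\item[(i)] A single model that faithfully reflects the $s$-state adversary $\{\E^{s-1}\C^\omega\}$ has at least $(s-1)/|\In|^n-n-1$ observers.
\item[(ii)] The adversary $\{\C^{j(j+1)/2}\E^\omega\mid j\ge1\}$ is real-time, but no single model faithfully reflects it, whatever the number of observers.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a single model with $k$ observers faithfully reflects an adversary.
Let $\Phi(r)$ be the number of worlds of $M^r$ plus the total number of classes of its $n+k$ relations.
The parent map from $M^{r+1}$ to $M^r$ is onto and preserves relations, so none of these counts decreases.
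If $\Phi(r+1)=\Phi(r)$, the parent map is an isomorphism.
Since the same model is applied in every round, $\Phi$ is then constant from $r$ on.
Consequently,
\begin{equation}\label{eq:growth}
\Phi(r+1)>\Phi(r)\quad\text{implies}\quad r\le\Phi(r)\le(n+k+1)\,|\In|^n\,|T_r|.
\end{equation}

In (i), the agents learn all inputs in round $s$, so \eqref{eq:growth} applies with $r=s-1$.
In (ii), for $r=j(j+1)/2$ we have $|T_r|=j$ and $|T_{r+1}|=j+1$, which contradicts \eqref{eq:growth} for large $j$.
Finally, a machine can detect the rounds $j(j+1)/2$ with two stacks.
In its $j$-th phase, it spends $j-1$ rounds moving a pile of $j-1$ symbols to the other stack, and one round noticing that it has finished and adding a symbol.
\end{proof}

\section{Communication pattern models with observers}\label{sec:main}

Let $\I{cs}(r)$ be the least size of a Boolean circuit that decides membership in $T$ for words of length at most $r$.
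It is polynomial in $r$ when $T$ is decidable in polynomial time.

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge2$, let $\In$ be finite with $|\In|\ge2$, and let $\Adv$ be an adversary.
\begin{enumerate}
\item[(a)] With two observers, $\Adv$ is faithfully reflected by a sequence $\cpm^1,\cpm^2,\dots$ of models with at most $4g^2$ patterns each.
The preconditions of $\cpm^r$ have size polynomial in $r+\I{cs}(r)$.
\item[(b)] If $\Adv$ is regular with $s$ states, then it is faithfully reflected by a single model with $O(s)$ observers and preconditions of modal depth at most two.
\item[(c)] If $\Adv$ is real-time and has a fork, then it is faithfully reflected by a single model with finitely many observers and preconditions of modal depth at most three.
\end{enumerate}
\end{theorem}

We first reduce reflection to a question of definability, and use this reduction for~(a).
We then build memory out of observers, and use it for (b) and~(c).
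Fix $v_0\in\In$, and let $p=\I{in}_{a_1,v_0}$ and $p'=\I{in}_{a_2,v_0}$.
All four combinations of truth values of $p$ and $p'$ occur in $M^0$.

\subsection{From observations to communication pattern models}

Suppose that each observer $o$ has an \emph{observation function} $\ob_o$, from the executions of positive length to a finite set $\Omega_o$.
Let $\tM^r$ be the following model.
Its worlds are the $r$-executions, and $(I,u)$ has valuation $L(I)$.
Two executions are related for an agent of $\Ag$ if they give it the same view.
They are related for an observer if they give it the same observation in each of the rounds $1,\dots,r$.

Take as patterns the pairs $\cp=(G,\omega)\in\Gr\times\prod_o\Omega_o$.
For $a\in\Ag$, let $\overline N(\cp,a)=N^-_G(a)$, and let $R_a$ be equality of this set.
For $o\in\Ob$, let $\overline N(\cp,o)=\emptyset$, and let $R_o$ be equality of $\omega_o$.
Define
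\[
D^r_{(G,\omega)}=\{(I,u)\mid u\in T_r,\ uG\in T,\text{ and }\ob_o(I,uG)=\omega_o\text{ for all }o\in\Ob\}.
\]
The next lemma is the induction of~\cite{vcr}, with the hypothesis that it needs made explicit.

\begin{lemma}\label{lem:obs}
If $\Pre^{r+1}(\cp)$ defines $D^r_{\cp}$ in $\tM^r$ for all $r\ge0$ and all $\cp$, then the resulting sequence of models faithfully reflects $\Adv$.
\end{lemma}

\begin{proof}
The map $I\mapsto(I,\varepsilon)$ is an isomorphism from $M^0$ to $\tM^0$.
By induction, it suffices to show that $((I,u),(G,\omega))\mapsto(I,uG)$ is an isomorphism from $\tM^r\odot\cpm^{r+1}$ to $\tM^{r+1}$.
It is a bijection by hypothesis, and it preserves valuations.

Two worlds of the product are related for $a\in\Ag$ iff $a$ has the same in-neighborhood in the last round, and $a$ and these in-neighbors had the same views before that round.
This says that the new views of $a$ coincide.
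Two worlds are related for an observer iff its first $r$ observations coincide and so does its last one.
\end{proof}

\subsection{Two observers for arbitrary adversaries}\label{sec:two}

We define a rooted tree $\Gamma_r$ on the vertex set $T_r$, with a proper edge coloring by $\{1,2,3,4\}$.
Each edge is the \emph{up} edge of its endpoint farther from the root, and either the \emph{side} edge or the \emph{down} edge of its other endpoint.
A vertex has at most one edge of each kind.
The root has dummy up and side edges, of colors $1$ and $2$, which lead nowhere.

The tree $\Gamma_0$ is a single vertex.
To obtain $\Gamma_{r+1}$, replace each $u\in T_r$, where $\nxt(u)=\{G_1<\dots<G_k\}$, by the path $uG_1,\dots,uG_k$, as follows.
\begin{itemize}
\item The up and side edges of $u$ become those of $uG_1$.
\item The down edge of $u$, if present, becomes the down edge of $uG_1$ if $k=1$, and the side edge of $uG_2$ if $k\ge2$.
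\item For $j=1,\dots,k-1$ in turn, a new edge becomes the down edge of $uG_j$ and the up edge of $uG_{j+1}$.
It gets the least color not yet present at either endpoint.
At most three colors are present.
\end{itemize}
Inherited edges keep their colors.
In one such step, a path from the root gains at most one side edge for each of its down edges, and at most $g-1$ down edges at its end.
By induction, a path from the root of $\Gamma_r$ has at most $gr$ down edges, and its length is at most $g(1+\dots+r)\le gr^2$.

Number the four combinations of truth values of $p$ and $p'$ by the colors.
Let $\I{col}(I)$ be the color of the input vector $I$, and let $\chi_c$ be the conjunction of literals that defines color~$c$.
A \emph{port} is a pair $(c,u)$ of a color and a word of $T$.
The port of the execution $(I,u)$ is $(\I{col}(I),u)$.

Let $\equiv_0$ relate all four ports $(c,\varepsilon)$.
For $r\ge1$, let $\equiv_r$ have the class $\{(c,u),(c,v)\}$ for each edge $uv$ of color $c$ in $\Gamma_r$, and the class $\{(1,u),(2,u)\}$ for the root $u$.
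All other classes are singletons.
Every edge of $\Gamma_{r+1}$ is inherited or joins two extensions of the same word, and the new root extends the old one.
Hence,
\begin{equation}\label{eq:project}
(c,uG)\equiv_{r+1}(c',vH)\quad\text{implies}\quad(c,u)\equiv_r(c',v).
\end{equation}

The observers are $x$ and $y$.
Put $\ob_y(I,uG)=G$.
For $x$, with $u\in T_r$, list lexicographically the ports $(c,vH)$ such that $(c,v)\equiv_r(\I{col}(I),u)$.
There are at most $4g$ of them.
Let $\ob_x(I,uG)$ be the first position in this list of a port that is $\equiv_{r+1}$-equivalent to $(\I{col}(I),uG)$.

In $\tM^r$, two executions are related for $y$ iff they have the same word.
By induction using \eqref{eq:project}, they are related for $x$ iff their ports are $\equiv_r$-equivalent.

\begin{lemma}\label{lem:address}
For these observation functions, every set $D^r_{\cp}$ is defined in $\tM^r$ by a formula of size polynomial in $r+1+\I{cs}(r+1)$.
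\end{lemma}

The formulas walk along $\Gamma_r$, using $y$ to select a port and $x$ to cross an edge.
Appendix~\ref{app:address} contains the proof.

\subsection{Memory made of observers}

We write $u|_t$ for the prefix of $u$ of length $t$.

\begin{definition}[Memory]
A \emph{flag} is a subset of $T\setminus\{\varepsilon\}$ that is closed under extension in $T$.
A \emph{sensor} is a function $z$ from $T\setminus\{\varepsilon\}$ to a finite set.
We write $u\approx_zv$ if $|u|=|v|$ and $z(u|_t)=z(v|_t)$ for $1\le t\le|u|$.
A \emph{memory} is a finite family of flags and sensors, called its \emph{parts}.
\end{definition}

The \emph{profiles} of $u\in T$ are defined as follows: $\pr_0(u)$ records which flags contain $u$, and
\[
\pr_{d+1}(u)=\bigl(\pr_d(u),\ (\{\pr_d(v)\mid v\approx_zu\})_{z\text{ a sensor}}\bigr).
\]
Each function $\pr_d$ takes finitely many values on the whole of $T$.

\begin{definition}[Autonomy]
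A function $h$ is \emph{$d$-readable} if $h(u)$ is determined by $\pr_d(u)$, for $u\in T$.
It is \emph{$d$-predictable} if $h(uG)$ is determined by $\pr_d(u)$ and $G$, for $uG\in T$.
In both cases, one rule must serve all lengths.
A memory is \emph{$d$-autonomous} if $\nxt$ is $d$-readable and all its parts are $d$-predictable, where flags are regarded as Boolean functions.
\end{definition}

Readability and predictability are preserved when parts are added or $d$ is increased.

\begin{lemma}\label{lem:memory}
If there is a $d$-autonomous memory with $k$ parts, then a single model with $k$ observers faithfully reflects $\Adv$.
Its preconditions have modal depth at most $d+1$ and mention only the proposition $p$.
\end{lemma}

\begin{proof}
Take one observer for each part.
For a sensor $z$, let $\ob_z(I,u)=z(u)$.
Then $(I,u)\sim_z(I',v)$ iff $u\approx_zv$.
For a flag $F$, let $\ob_F(I,uG)$ consist of $G$ and, if $uG\in F$, the truth value of $p$ at $I$.
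Then $(I,u)\sim_F(I',v)$ iff $u=v$ and, in case $u\in F$, the vectors $I$ and $I'$ agree on $p$.
So $K_Fp\vee K_F\neg p$ holds at $(I,u)$ iff $u\in F$.

Each value $P$ of $\pr_0$ is thus defined, in all the models $\tM^r$ at once, by a formula $\varphi_P$ of depth at most one.
Inductively, a value $(P,(S_z)_z)$ of $\pr_{e+1}$ is defined by the following formula, of depth at most $e+2$:
\[
\varphi_P\wedge\bigwedge_z\Bigl(K_z\bigvee_{Q\in S_z}\varphi_Q\ \wedge\bigwedge_{Q\in S_z}\hK_z\varphi_Q\Bigr).
\]
By autonomy, membership of $(I,u)$ in $D^r_{\cp}$ is determined by $\pr_d(u)$ and the truth value of $p$, independently of $r$.
One finite disjunction of depth at most $d+1$ therefore defines $D^r_{\cp}$ for all $r$, and Lemma~\ref{lem:obs} applies.
\end{proof}

The simplest memory is the \emph{log of length $t$}.
For each $1\le i\le t$ and $G\in\Gr$, it has the flag of all words whose $i$-th letter is $G$.
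It makes the prefix of $u$ of length $\min(|u|,t)$ $0$-readable, and hence its $tg$ flags are $0$-predictable.
Next, we build a clock.

\begin{lemma}[Clock]\label{lem:clock}
Let $\gamma$ and $\alpha\ne\varepsilon$ be words, and let $H$ be a graph other than the first letter of $\alpha$, such that $\gamma\alpha^jH\in T$ for all $j\ge0$.
Let $m_0=|\alpha|$, and let $m_1,\dots,m_k$ be positive integers.
There is a memory with $O(|\gamma|+m_0+\dots+m_k)$ parts, all $1$-predictable, in which $|u|\bmod m_i$ is $1$-readable for every $i$.
\end{lemma}

\begin{proof}
Call the words $\gamma\alpha^jH$ \emph{ticks}.
No tick is a prefix of another.
If $u$ has a tick of length $b$ as a prefix, then $b$ is the \emph{birth} of $u$ and $|u|-b$ is its \emph{age}.
Take the log of length $|\gamma|+1$, one constant sensor, and the following flags:
\begin{itemize}
\item $\I{Off}$, the words that are not prefixes of $\gamma\alpha^\omega$;
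\item $\I{Age}_e$, for $0\le e\le m_0$, the words of age at least $e$;
\item $\I{Born}_{i,\rho}$, for $0\le i\le k$ and $0\le\rho<m_i$, the words whose birth is $\rho$ modulo $m_i$.
\end{itemize}

\textbf{Readability.}
If $|u|\le|\gamma|$, the log gives $|u|$.
Otherwise, extend the longest tick of length at most $|u|$ to a word of $T_{|u|}$.
This word lies in $\I{Age}_0\setminus\I{Age}_{m_0}$.
The flags of any word in this difference give its exact age and its birth modulo each $m_i$, and hence its length modulo each $m_i$.
The constant sensor relates $u$ to all of $T_{|u|}$, so $\pr_1(u)$ contains this information.

\textbf{Predictability.}
The log and $|u|\bmod m_0$ determine the next letter of $\gamma\alpha^\omega$, and whether $|u|$ has the form $|\gamma|+jm_0$ with $j\ge0$.
Together with $G$ and the flag $\I{Off}$ at $u$, they determine whether $uG\in\I{Off}$ and whether $uG$ is a tick.
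The flags $\I{Age}_0$ and $\I{Born}_{i,\rho}$ are entered only at a tick, whose length is known modulo each $m_i$.
Finally, $uG\in\I{Age}_{e+1}$ iff $u\in\I{Age}_e$.
\end{proof}

We now obtain rewritable memory.
Given a fork $(\gamma,\alpha,\beta)$, put $\ell=|\alpha|$, $\gamma_0=\gamma\alpha$, $\gamma_1=\gamma\beta$, and $t_0=|\gamma|+\ell$.
For $i\in\{0,1\}$, \emph{team $i$} is the set of words of $T$ that begin with $\gamma_i$.
The two teams are disjoint.

Let $\mu$ be any function from $T\setminus\{\varepsilon\}$ to a finite set $\Lambda$.
Let $m$ be a multiple of $\ell$ with $2^{m/\ell}\ge2g|\Lambda|$.
For $k\ge1$, \emph{block $k$} consists of the rounds $t_0+(k-1)m+1,\dots,t_0+km$.
The \emph{record} of $u$ in round $t$ is the pair of the $t$-th letter of $u$ and $\mu(u|_t)$.
If $|u|<t_0+2m$, the \emph{window} of $u$ is $u$ itself.
Otherwise, it is the list of the records of $u$ from the beginning of its last complete block up to round $|u|$.

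\begin{lemma}[Rewritable memory]\label{lem:register}
In this situation, there is a memory with $O(t_0+m+|\Lambda|)$ parts in which the window is $1$-readable.
Moreover, if $d\ge1$ and $\mu$ is $d$-predictable in a memory containing these parts, then all these parts are $d$-predictable there.
\end{lemma}

\begin{proof}
For $\sigma\in\Gr\times\Lambda$, choose words $\go_\sigma$ and $\sh_\sigma$ in $\{\alpha,\beta\}^{m/\ell}$, all distinct.
Call the former \emph{go-words}.
Take the log of length $t_0+2m$.
Take also the clock of Lemma~\ref{lem:clock} with $m_1=2m$, where $H$ is the first letter of $\beta$.

Add sensors $z_{i,\pi,j}$, for $i,\pi\in\{0,1\}$ and $1\le j\le m$.
The sensor $z_{i,\pi,j}$ has a blank value, except on words $u$ that end in the $j$-th round of a block $l\ge2$ with $l\equiv\pi\pmod2$.
On such a word, its value is:
\begin{itemize}
\item the last record of $u$, if $u$ is not in team $i$;
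\item $\sigma$, if $u$ is in team $i$, its blocks $1,\dots,l-2$ are go-words, and its block $l-1$ is $\go_\sigma$ or $\sh_\sigma$;
\item blank, otherwise.
\end{itemize}
Add also the following flags, which contain only words of team $i$:
\begin{itemize}
\item $\I{Out}_i$: some complete block, other than the last complete one, is not a go-word;
\item $\I{Show}_{i,\pi,\sigma}$: for some $l\ge2$ with $l\equiv\pi\pmod2$, blocks $1,\dots,l-2$ are go-words and block $l-1$ is $\sh_\sigma$.
\end{itemize}
The number of parts is as claimed.

\textbf{Readability.}
If $|u|<t_0+2m$, the log gives the window.
So let $u$ have exactly $k\ge2$ complete blocks.
From the log, choose $i$ such that $u$ is not in team $i$.
Let $t\le|u|$ be the $j$-th round of a block $l\in\{k,k+1\}$, and put $\pi=l\bmod2$ and $z=z_{i,\pi,j}$.
We claim that, for every $\tau$,
\begin{equation}\label{eq:read}
\text{the record of $u$ in round $t$ is $\tau$}\quad\text{iff}\quad\text{some $v\approx_zu$ lies in }\I{Show}_{i,\pi,\tau}.
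\end{equation}

For $2\le l'\le l$, let $\sigma_{l'}$ be the record of $u$ in the $j$-th round of block $l'$.
The word
\[
\gamma_i\,\go_{\sigma_2}\cdots\go_{\sigma_{l-1}}\,\sh_{\sigma_l}
\]
belongs to $T$ and has $l-1\le k$ blocks, so it extends to some $v\in T_{|u|}$.
Up to round $|u|$, the sensor $z$ can be non-blank only in the $j$-th rounds of the blocks $l'$ of parity $\pi$ with $2\le l'\le l$.
In those rounds, its value is $\sigma_{l'}$ along both $u$ and $v$.
Hence, $v\approx_zu$ and $v\in\I{Show}_{i,\pi,\sigma_l}$.

Conversely, let $v\approx_zu$ lie in $\I{Show}_{i,\pi,\tau}$, with $l'$ as the number witnessing this.
Block $l'-1$ of $v$ is complete, so $l'\le k+1\le l+1$.
As $l'$ and $l$ have the same parity, $l'\le l$.
If $l'<l$, then one of the blocks $1,\dots,l-2$ of $v$ is not a go-word, so $z(v|_t)$ is blank, whereas $z(u|_t)=\sigma_l$.
Hence, $l'=l$ and $\tau=z(v|_t)=\sigma_l$.
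This proves \eqref{eq:read}.

The clock tells which pairs $(\pi,j)$ correspond to the rounds of the window, and in which order.
By \eqref{eq:read}, $\pr_1(u)$ determines the window.

\textbf{Predictability.}
The log and the clock are $1$-predictable.
If $|u|<t_0$, then the added sensors are blank on $uG$, and no added flag contains $uG$.
Otherwise, let $u$ have exactly $k\ge0$ complete blocks, so that $uG$ ends in block $k+1$.
The log gives the team of $u$, if any, and tells whether $k=0$.
The clock gives the parity of $k$ and the position in the block.
If $u$ is in team $i$, the flag $\I{Out}_i$ tells whether blocks $1,\dots,k-1$ are all go-words.
The window and $G$ give block $k$, if there is one, and the letters of block $k+1$ so far.
These data and the flags of $u$ determine the added flags at $uG$.
Together with $\mu(uG)$, they determine the added sensors at $uG$.
\end{proof}

\subsection{Regular adversaries}

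\begin{lemma}\label{lem:regular}
Part (b) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Let $q(u)$ be the state reached on $u$; it determines $\nxt(u)$.
A \emph{loop} at a state is a non-empty word that leads from this state to itself.
Every state is reached by a word of length less than $s$.
Every loop can be replaced by one of length at most $s$ with the same first letter.
We distinguish three cases.

\textbf{Case 1: some state has two loops with different first letters.}
Let $\gamma$ lead to this state, and let the loops be $\eta$ and $\eta'$, all of length at most $s$.
Then $(\gamma,\eta\eta',\eta'\eta)$ is a fork with $\ell\le2s$ and $t_0\le3s$.
Let $m$ be the least multiple of $\ell$ with $m\ge s$ and $2^{m/\ell}\ge4g$.
Thus, $m=O(s)$.

Number the states $1,\dots,s$.
Let $\mu(u)=1$ if, for some $j\le s$, the word $u$ ends in the $j$-th round of a block at whose beginning the state was $j$.
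Otherwise, let $\mu(u)=0$.
Take the memory of Lemma~\ref{lem:register}, which has $O(s)$ parts.
The window of $u$ gives either all of $u$, or the state at the beginning of the last complete block and all letters read since then.
In both cases, it determines $q(u)$ and every $\mu(uG)$.
So the memory is $1$-autonomous, and Lemma~\ref{lem:memory} applies.

\textbf{Case 2: Case 1 fails, but some state with a loop has two outgoing transitions.}
Each state now has at most one transition that stays in its strongly connected component.
So each component $Z$ is a simple cycle or a single state without loops.
Number its states $0,\dots,|Z|-1$ in cyclic order.
The state with two transitions supplies the words required by Lemma~\ref{lem:clock}, of length at most $s$.
Take the clock for all the moduli $|Z|$, whose sum is $s$.

For each $Z$ and each residue $\rho$ modulo $|Z|$, add a flag $F_{Z,\rho}$.
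It contains the words with a non-empty prefix $v$ such that $q(v)$ is the state of $Z$ numbered $(\rho+|v|)\bmod|Z|$.
A run never returns to a component that it has left, and $\rho$ stays constant while the run is in $Z$.
For $u\ne\varepsilon$, the flags therefore list the visited components, each with one residue.
The current component is the last of these in the order of reachability, and the clock then gives $q(u)$.
The log recognizes $\varepsilon$.
Hence, $q$ is $1$-readable.
The new flags at $uG$ are determined by those at $u$, the state $q(uG)$, and the clock.
This memory has $O(s)$ parts and is $1$-autonomous, so Lemma~\ref{lem:memory} applies.

\textbf{Case 3: every state with a loop has just one outgoing transition.}
Each word of $T_s$ then has a unique infinite continuation, which is periodic with period at most $s$.
Consider two such infinite sequences, each with an input vector.
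Let $\Delta_r$ be the set of agents that distinguish them after $r$ rounds.
These sets increase with $r$.

By the theorem of Fine and Wilf~\cite{fw}, two sequences with periods $m$ and $m'$ that agree on their first $m+m'$ terms are equal.
So an agent outside $\Delta_{3s}$ has the same in-neighborhood in both sequences in every round.
For $r\ge3s$, the set $\Delta_{r+1}$ thus consists of $\Delta_r$ and its out-neighbors in graph $r+1$ of the first sequence.
By periodicity, if this set does not grow for $s$ consecutive rounds, it never grows again.
It is therefore constant from round $t=(n+3)s$ on.

Let $\Adv'=\{u\E^\omega\mid u\in T_t\}$.
Match the $r$-executions of $\Adv$ and $\Adv'$ that have the same inputs and the same first $\min(r,t)$ graphs.
These bijections respect extension and, by the previous paragraph, indistinguishability.
So a model that faithfully reflects $\Adv'$ also faithfully reflects $\Adv$.
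The log of length $t$ is a $0$-autonomous memory for $\Adv'$ with $O(s)$ parts, and Lemma~\ref{lem:memory} applies.
\end{proof}

\subsection{Real-time adversaries}

An unbounded stack does not fit in a window.
We spread it over other executions, one symbol in each.

\begin{lemma}\label{lem:realtime}
Every real-time adversary with a fork has a $2$-autonomous memory.
\end{lemma}

\begin{proof}
Let $\ell$, $t_0$, and the teams be as before.
Divide the rounds after $t_0$ into \emph{stages} $1,2,\dots$ of length $\kappa=3\ell$.

\textbf{Slow stacks.}
We may assume that the stacks are binary and change only in the last round of a stage.
This is the usual grouping of symbols from linear speed-up~\cite{hs}.
Keep the top part of each stack in a buffer in the control, and the rest in a stack of packets of $\kappa$ symbols.
At the end of a stage, if the buffer has at least $2\kappa$ symbols, push its bottom $\kappa$ symbols as a packet.
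If it has fewer than $\kappa$ symbols and a packet exists, pop that packet into the bottom of the buffer.
Each stage then starts with a buffer of length at most $\max(t_0,2\kappa)$ that holds at least $\kappa$ symbols or the whole stack.
This suffices to simulate the stage.
Finally, code packets by bit strings of a fixed positive length, and use one binary stack for each bit position.

Each stack now undergoes one operation per stage: push $0$, push $1$, pop, or skip.
Popping an empty stack has no effect.

\textbf{Cells.}
Name the eight words of $\{\alpha,\beta\}^3$ as $e_{\theta,b}$, where $\theta$ is an operation and $b\in\{0,1\}$.
A word of $T$ with exactly $k\ge0$ complete stages is a \emph{cell} if it begins with
\[
\gamma_i\,e_{\theta_1,b_1}\cdots e_{\theta_k,b_k},\qquad\text{where }i\in\{0,1\}\text{ and }b_1\cdots b_k=1^j0^{k-j}.
\]
Its \emph{index} is $j$, and its \emph{program} is $\theta_1\cdots\theta_k$.
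Its \emph{content} is the $(j+1)$-th symbol from the top of the stack that the program produces from the empty stack, or blank if there is no such symbol.
At every length with $k$ complete stages, each team has cells with every program of length $k$ and every index $0,\dots,k$.

The \emph{label} $\lambda(u)$ consists of the control state after $u$ and the first $\min(|u|,t_0)$ letters of $u$.
If $|u|\ge t_0$, it also contains the parity of $k$, the letters of the incomplete stage, and whether $u$ is a cell.
For a cell, it further contains the content, the parity of $j$, and the truth values of $j=0$ and $j=k$.
There are finitely many labels.

We use two kinds of sensors, which are blank wherever no value is specified.
\begin{itemize}
\item For $\pi\in\{0,1\}$, on a cell whose last round ends stage $k$, the sensor $\I{nb}_\pi$ has value $(\theta_k,b_k)$ if $k\equiv\pi\pmod2$, and value $\theta_k$ otherwise.
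\item For each team $i$ and stack $S$, the sensor $\I{op}_{i,S}$ has values on words whose last round ends a stage $k$.
Outside team $i$, its value is the operation that the machine applies to $S$ in that round.
On a cell of team $i$, its value is $\theta_k$.
\end{itemize}
Let $Q(u)$ consist of $\lambda(u)$ and the sets $\{\lambda(v)\mid v\approx_zu\}$ for these sensors $z$.

\textbf{One step.}
We show that $Q(u)$ determines $\nxt(u)$, and that $Q(u)$ and $G$ determine $\lambda(uG)$ and these sensors at $uG$.
For $|u|<t_0$, the label contains $u$ and there is nothing to prove.

Otherwise, choose from the label a team $i$ that does not contain $u$.
A cell of team $i$ and length $|u|$ is related to $u$ by $\I{op}_{i,S}$ iff its program is the sequence of operations applied to $S$ along $u$.
Such cells of index $0$ exist and are recognizable by their labels.
Their content is the top of $S$, or blank if $S$ is empty.
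So $Q(u)$ determines $\nxt(u)$ and, given $G$, the next control state and stack operations.

It remains to update the cell data, which change only at the end of a stage.
An extension of $u$ can be a cell only if $u$ is one, so let $u$ be a cell of index $j$.
The bit strings of indices $j_1<j_2$ differ exactly at the positions $j_1+1,\dots,j_2$.
Hence, two cells of equal length with these indices are related by $\I{nb}_\pi$ iff they have the same program, $j_2=j_1+1$, and $\pi\equiv j_1\pmod2$.
As labels record the parity of the index, $Q(u)$ gives the contents of the cells with the program of $u$ and the indices $j-1$ and $j+1$, whenever these lie in $\{0,\dots,k\}$.

Suppose that $uG$ completes stage $k+1$.
It is a cell iff this stage is a word $e_{\theta,b}$ such that $b=0$ or $j=k$.
If $b=1$, its index is $k+1$ and its content is blank.
If $b=0$, its index is $j$ and its content is as follows.
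\begin{itemize}
\item After a skip, it is unchanged.
\item After a push, it is the pushed bit if $j=0$, and the old content at index $j-1$ otherwise.
\item After a pop, it is blank if $j=k$, and the old content at index $j+1$ otherwise.
\end{itemize}
The other entries of the label, and the sensor values on cells, follow from $\lambda(u)$ and $G$.

\textbf{Storing the labels.}
Add to these sensors the memory of Lemma~\ref{lem:register} for $\mu=\lambda$, with any admissible $m$.
The window determines $\lambda(u)$, so $\lambda$ is $1$-readable and $Q$ is $2$-readable.
Thus, $\nxt$ is $2$-readable, and $\lambda$, $\I{nb}_\pi$, and $\I{op}_{i,S}$ are $2$-predictable.
By Lemma~\ref{lem:register}, the remaining parts are $2$-predictable too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lem:obs} and~\ref{lem:address}.
Patterns $(G,\omega)$ with $\omega_y\ne G$ are never executed and can be dropped, which leaves $g\cdot4g$ patterns.
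Part (b) is Lemma~\ref{lem:regular}.
Part (c) follows from Lemmas~\ref{lem:realtime} and~\ref{lem:memory}.
\end{proof}

\begin{corollary}[Constant space]
With observers, every $\omega$-regular adversary, and every real-time adversary with a fork, is faithfully reflected by one model whose size depends neither on the round nor on the input space.
\end{corollary}

\begin{proof}
Take a B\"uchi automaton for an $\omega$-regular adversary, and delete the states from which no accepting run starts.
The words that can still be read are exactly the prefixes, so the subset construction shows that the adversary is regular.
Now apply parts (b) and~(c).
Their models come from Lemma~\ref{lem:memory}, which refers to the input space only through $p$.
\end{proof}

\section{Related work}\label{sec:related}

The closest work is~\cite{vcr}, from which we take the models, the product, the notion of reflection, and the induction in Lemma~\ref{lem:obs}.
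Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez later axiomatized communication patterns without preconditions~\cite{cpl}, which are close to the reading events of Baltag and Smets~\cite{bs}.
They also compared communication patterns with action models, using a history-based semantics for iteration~\cite{comparing}, and parametrized the product by a protocol~\cite{pattern}.
The iterated patterns in these works describe oblivious adversaries.
Oblivious communication is also a basic assumption of the protocol functors in~\cite{categorical}.

The obstacle behind Propositions~\ref{prop:zero} and~\ref{prop:one} is bisimulation invariance of preconditions.
Its role in the representation of temporal models by DEL protocols was identified by van Benthem, Gerbrandy, Hoshi, and Pacuit~\cite{merging}.
Proposition~\ref{prop:zero} needs a counting argument in addition, because the bijections allowed in~\cite{vcr} need not preserve inputs or histories.

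The usual way to give DEL a memory is by \emph{postconditions}, which change valuations; Sink~\cite{sink} uses them for a history-dependent message-passing protocol.
Aucher, Maubert, and Pinchinat~\cite{amp} showed that propositional event models with postconditions generate regular structures.
If postconditions were added to the product, constant space for regular adversaries would be immediate, by storing the state in new propositions.
Theorem~\ref{thm:main}(b) shows that the original product and propositions are enough.

Moreover, postconditions on finitely many propositions could not replace the observers in (a) or~(c).
Consider the adversary $\bigcup_{j\ge1}\C^j\E^j\{\C,\E\}^\omega$, which is real-time and has a fork.
In a faithful representation without observers, all relations are the identity after the first round.
Worlds with the same round and valuation then have isomorphic trees of descendants.
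But the words $\C^j\E^{r-j}$, for $r/2\le j<r$, wait pairwise different numbers of rounds for their next choice, so unboundedly many valuations would be needed.

Encoding machines in the relations of an epistemic model is also a known idea.
Aucher and Bolander~\cite{ab} simulate counter machines in this way, and Klein and Rendsvig~\cite{kr} simulate Turing machines.
Those constructions create worlds as needed.
Here the worlds are prescribed by the adversary, and each of them needs its own run of the machine.
Lemma~\ref{lem:register} is what allows us to meet both requirements.
Finally, the trees of Section~\ref{sec:two} are a variant of the classical first-child, next-sibling representation.

\section{Concluding Remarks}\label{sec:conclusion}

Formulas about the agents' knowledge of the inputs cannot always tell what an adversary may do next.
Two observers remove this obstacle for every adversary.
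With more observers, one model suffices for every regular adversary and for every real-time adversary with a fork.
For faithful reflection, Propositions~\ref{prop:one} and~\ref{prop:single} show that the number of observers in (a) and the depth in (b) are optimal.
The number of observers in (b) is optimal up to a constant factor, for fixed $\Ag$ and $\In$.

Several questions remain.
We have not characterized the adversaries that admit a single model, and we do not know whether depth three is needed in~(c).
For single models, we have not tried to minimize the number of patterns or the length of the preconditions.
We have also treated only the full-information protocol.
Our preconditions never mention the knowledge of the agents in $\Ag$, which makes the parametrized product of~\cite{pattern} a natural next setting.

\begin{thebibliography}{99}

\bibitem{ab} G.~Aucher and T.~Bolander (2013): Undecidability in epistemic planning. In \emph{IJCAI 2013}.

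\bibitem{amp} G.~Aucher, B.~Maubert, and S.~Pinchinat (2014): Automata techniques for epistemic protocol synthesis. arXiv:1404.0844.

\bibitem{bms} A.~Baltag, L.~S. Moss, and S.~Solecki (1998): The logic of public announcements, common knowledge, and private suspicions. In \emph{TARK 1998}.

\bibitem{bs} A.~Baltag and S.~Smets (2020): Learning what others know. In \emph{LPAR-23}.

\bibitem{merging} J.~van Benthem, J.~Gerbrandy, T.~Hoshi, and E.~Pacuit (2009): Merging frameworks for interaction. \emph{Journal of Philosophical Logic} 38(5), 491--526.

\bibitem{cpl} A.~Casta\~neda, H.~van Ditmarsch, D.~A. Rosenblueth, and D.~A. Vel\'azquez (2023): Communication pattern logic: Epistemic and topological views. \emph{Journal of Philosophical Logic} 52. arXiv:2207.00823.

\bibitem{comparing} A.~Casta\~neda, H.~van Ditmarsch, D.~A. Rosenblueth, and D.~A. Vel\'azquez (2023): Comparing the update expressivity of communication patterns and action models. In \emph{TARK 2023}, EPTCS 379, 157--172.

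\bibitem{pattern} A.~Casta\~neda, H.~van Ditmarsch, D.~A. Rosenblueth, and D.~A. Vel\'azquez (2024): Pattern models: A dynamic epistemic logic for distributed systems. \emph{The Computer Journal} 67.

\bibitem{fw} N.~J. Fine and H.~S. Wilf (1965): Uniqueness theorems for periodic functions. \emph{Proceedings of the AMS} 16, 109--114.

\bibitem{categorical} \'E.~Goubault, B.~Hummes Flores, R.~Kniazev, J.~Ledent, and S.~Rajsbaum (2025): A categorical and logical framework for iterated protocols. arXiv:2505.10071.

\bibitem{glr} \'E.~Goubault, J.~Ledent, and S.~Rajsbaum (2018): A simplicial complex model for dynamic epistemic logic to study distributed task computability. In \emph{GandALF 2018}.

\bibitem{hm} J.~Y. Halpern and Y.~Moses (1984): Knowledge and common knowledge in a distributed environment. In \emph{PODC 1984}.

\bibitem{hs} J.~Hartmanis and R.~E. Stearns (1965): On the computational complexity of algorithms. \emph{Transactions of the AMS} 117, 285--306.

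\bibitem{kr} D.~Klein and R.~K. Rendsvig (2017): Turing completeness of finite, epistemic programs. arXiv:1706.06845.

\bibitem{sink} P.~Sink (2026): Simplicial actions for distributed protocols. arXiv:2608.16881.

\bibitem{vcr} D.~A. Vel\'azquez, A.~Casta\~neda, and D.~A. Rosenblueth (2021): Communication pattern models: An extension of action models for dynamic-network distributed systems. In \emph{TARK 2021}. arXiv:2106.11508.

\end{thebibliography}

\appendix

\section{Addresses and epistemic formulas}\label{app:address}

\begin{proof}[Proof of Lemma~\ref{lem:address}]
Membership of $(I,u)$ in $D^r_{\cp}$ depends only on $\I{col}(I)$ and $u$.
For $r=0$, a disjunction of formulas $\chi_c$ therefore suffices.
Let $r\ge1$, and let $h=gr^2$, which bounds the height of $\Gamma_r$.
The \emph{address} of $u\in T_r$ is the sequence of colors on the path from the root to $u$.
It determines $u$, because the coloring is proper.

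\textbf{Reading the address.}
Call a formula \emph{input-blind} if its truth at $(I,u)$ in $\tM^r$ depends only on $u$.
Define
\[
B_0=\hK_y(\chi_1\wedge\hK_x\chi_2),\qquad
\Diamond_c\varphi=\hK_y(\chi_c\wedge\hK_x\varphi),\qquad
\Diamond\varphi=\bigvee_{c=1}^4\Diamond_c\varphi.
\]
These formulas are input-blind.
Ports of different colors are equivalent only at the root, so $B_0$ defines the root.
If $\varphi$ is input-blind, then $\Diamond_c\varphi$ holds at $u$ iff $\varphi$ holds at $u$ or at a neighbor of $u$ along an edge of color $c$.
Put $B_{j+1}=\Diamond B_j$.
Then $B_j$ defines the vertices of depth at most $j$.

For $1\le j\le h$ and each color $c$, put
\[
A^0_{j,c}=\neg B_{j-1}\wedge\Diamond_cB_{j-1},\qquad
A^{i+1}_{j,c}=\neg B_{j-1}\wedge\Diamond A^i_{j,c}.
\]
The formula $A^0_{j,c}$ defines the vertices of depth $j$ whose up edge has color $c$.
Deleting the vertices of depth less than $j$ separates the subtrees rooted at depth $j$.
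Hence, $A^h_{j,c}$ holds at $u$ iff the address of $u$ has a $j$-th entry and that entry is $c$.
Together, these formulas have $O(h^2)$ distinct subformulas.

\textbf{Computing from the address.}
Membership in $D^r_{\cp}$ is now a Boolean function of the formulas $\chi_c$ and $A^h_{j,c}$.
It suffices to compute this function by a small circuit, since each gate contributes a bounded number of new subformulas.

Given an oracle for membership in $T$ of words of length at most $r+1$, the following take polynomial time.
\begin{enumerate}
\item Finding the root of $\Gamma_r$, which is the lexicographically least word of $T_r$.
\item Finding the kinds and colors of the edges at a word $v$.
We proceed along the prefixes of $v$, since the rule that replaces a vertex uses only the kinds and colors of its edges and its set of next graphs.
\item Finding the neighbor of $vG$ along an edge of color $c$.
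If the edge is new, the neighbor is an adjacent extension of $v$.
Otherwise, one recursive call finds the neighbor $v'$ of $v$ along color $c$, and item~2 identifies the extension of $v'$ that inherits the edge.
\end{enumerate}
We can therefore recover $u$ from its address, test whether $uG\in T$, and compute $\ob_x(I,uG)$ from $\I{col}(I)$, all in polynomial time.
The standard simulation of machines by circuits gives a circuit of polynomial size with oracle gates.
Replacing each oracle gate by a circuit of size $\I{cs}(r+1)$ completes the proof.
\end{proof}

\end{document}
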